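# A dichotomy for guarded conjunctions of proper marginal identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand, Hannula, Kontinen, Meier and Virtema showed that, under multiteam semantics, model checking is NP-hard for the disjunction of a literal with a conjunction of two marginal identity atoms. We determine how far this result extends. Let $\Sigma$ be a finite set of nontrivial marginal identity atoms in which no side of an atom repeats a variable or lists all variables of $\Sigma$, and let $u,v$ be fresh variables. With multiplicities in unary, model checking for $u\neq v\lor\bigwedge\Sigma$ is NP-complete or reduces to exact matching, according to an explicit decidable criterion. In the second case the problem is in RP, and for one such $\Sigma$ it is equivalent to exact matching. We also show that model checking for $x\approx y\lor y\approx z$ is NP-complete.

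## 1 Introduction

In team semantics a formula is evaluated on a table of assignments, so that dependencies between columns can serve as atoms [17]. Multiteam semantics [3] allows repeated rows, and probabilistic team semantics [4] replaces multiplicities by probabilities. A basic atom in both settings is the marginal identity atom $\vec x\approx\vec y$, which states that $\vec x$ and $\vec y$ have the same distribution. Durand et al. [4] proved that model checking for

$$\mathtt{set}\neq 0\lor(\mathtt{element}\approx\mathtt{left}\ \land\ \mathtt{set},\mathtt{right}\approx\mathtt{set},\mathtt{left})$$

is NP-complete over multiteams. They also observed that their reduction fails for probabilistic teams.

In this paper, we ask which sets of atoms make a formula of this shape hard. For a finite set $\Sigma$ of marginal identity atoms and fresh variables $u,v$, we consider the *guarded conjunction*

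$$\phi_\Sigma:= u\neq v\lor\bigwedge\Sigma .$$

It states that $\Sigma$ can be made true by deleting rows, when the rows with $u=v$ must be kept. Throughout, tables are given with repeated rows written out, and no side of an atom repeats a variable.

**Example 1.** A table lists requests of employees to move between offices, and some requests have already been granted. Further requests can be granted so that every office keeps its size exactly when the table satisfies the guarded conjunction for $\mathsf{From}\approx\mathsf{To}$. This is a circulation problem. If each request names an office for each of three seasons, the atoms become $\mathsf{First}\approx\mathsf{Second}$ and $\mathsf{Second}\approx\mathsf{Third}$, and the problem is NP-complete.

Call $\Sigma$ *proper* if its atoms compare proper marginals, that is, if no side of an atom lists all variables of $\Sigma$. Our main result (Theorem 19) classifies the proper sets, with any number of atoms of any arity. Call $\Sigma$ *tame* if it is equivalent to at most one atom or to two involutions, together with symmetries of a chain of sets of variables that these atoms preserve (Definition 4). For tame $\Sigma$, model checking reduces to exact matching and is therefore in RP. For every other proper $\Sigma$ it is NP-complete.

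Exact matching asks for a perfect matching with a prescribed number of red edges [15]. It is in RP [14], but for general graphs it is not known to be in P (see [9]). It cannot be avoided here: all proper tame sets have model checking in P if and only if exact matching is in P.

**Example 2.** The complexity of $\phi_\Sigma$ is not determined by the number and arity of the atoms, and strengthening an atom can make the problem easier.

| $\Sigma$ | Model checking for $\phi_\Sigma$ |
|---|---|
| $xy\approx yx,\quad yz\approx zy$ | in P |
| $xy\approx yx,\quad xy\approx yz$ | NP-complete |
| $xyz\approx xyw,\quad x\approx y$ | NP-complete |
| $xyz\approx xyw,\quad xy\approx yx$ | in RP |

The main work is the lower bound. We first show that one may use negative multiplicities, and may switch off all equations that do not lie above chosen partial assignments. We then build a long cycle of rows from at most two atoms implied by $\Sigma$. For every proper set that is not tame, such cycles yield an all-or-nothing gadget with at least three ports.

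*Previous work on model checking in team semantics:* Tractability frontiers for quantifier-free formulae over ordinary teams were studied by Jarmo Kontinen [13] and by Durand et al. [5]. Hannula and Hella [11] classified maximal subteam membership for conjunctions of unary inclusion atoms. This is the closest analogue of our problem for sets, and it always lies in P. For probabilistic teams, Hannula and Virtema [12] obtained polynomial data complexity for $\mathrm{FO}(\approx)$ by linear programming, and axiomatised the atoms. Grädel and Wilke [10] studied multiteam logics systematically, and noted that the models of a single atom decompose into cycles.

Atserias and Kolaitis [1] proved that consistency of bags over a fixed schema is in P for acyclic schemas and NP-complete otherwise. There the marginals are prescribed and the rows are unrestricted. Here the marginals are compared with each other, and the rows come from a given table.

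## 2 Marginal identity atoms in multiteam semantics

In this section, we restate model checking as a problem about integer points in a box, and define the tame sets.

### 2.1 Multiteams and signed teams

A *multiteam* $\mathcal X$ is a finite multiset of assignments, called *rows*, with a common domain. It satisfies a first-order literal if every row does, and a conjunction if it satisfies both conjuncts. It satisfies $\psi\lor\theta$ if $\mathcal X=\mathcal Y\uplus\mathcal Z$ for some $\mathcal Y\models\psi$ and $\mathcal Z\models\theta$. It satisfies $\vec x\approx\vec y$ if every tuple is the value of $\vec x$ in as many rows as it is the value of $\vec y$.

We identify $x_1\dots x_k\approx y_1\dots y_k$ with the bijection $g\colon x_i\mapsto y_i$. The atom is a *permutation* if $\operatorname{dom}g=\operatorname{ran}g$, and an *involution* if $g=g^{-1}$. Fix a finite set $\Sigma$ of atoms, none of which is an identity map. Let $V$ be the set of its variables, and let $n=|V|$.

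A *partial assignment* is a function $p$ from a subset of $V$ to a finite set $A$ of values. If $\operatorname{dom}p\subseteq\operatorname{dom}g$, then $gp$ denotes the partial assignment $g(x)\mapsto p(x)$. A *signed team* is a function $Y\colon A^V\to\mathbb Z$, and its *rows* are the assignments of nonzero weight. We write

$$Y[p]:=\sum_{s\in A^V,\ s\supseteq p}Y(s).$$

The signed team $Y$ *satisfies* $g$ if $Y[p]=Y[gp]$ for all $p$ with domain $\operatorname{dom}g$. For nonnegative $Y$ this is multiteam satisfaction.

Let $\mathrm{MC}(\Sigma)$ be the problem of deciding whether a given multiteam satisfies $\phi_\Sigma$. It is clearly in NP.

**Proposition 3.** *$\mathrm{MC}(\Sigma)$ is equivalent, under polynomial-time many-one reductions, to the following problem. Given $A$ and bounds $\alpha\le\beta\colon A^V\to\mathbb N$ in unary, is there a signed team $Y$ with $\alpha\le Y\le\beta$ that satisfies $\Sigma$?*

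*Proof.* Let $\beta(s)$ count the rows extending $s$, and let $\alpha(s)$ count those among them with $u=v$. The possible teams for the second disjunct, restricted to $V$, are exactly the $Y$ with $\alpha\le Y\le\beta$. Every pair of bounds arises in this way. ∎

### 2.2 Proper and tame sets

Two sets of atoms are *equivalent* if they are satisfied by the same multiteams.

**Definition 4.** The set $\Sigma$ is *proper* if none of its atoms has domain $V$. It is *tame* if it is equivalent to a set $\Sigma_0\cup\Sigma_1$ of atoms over $V$ such that, for some chain $D_1\subsetneq\dots\subsetneq D_r\subseteq V$ with $r\ge0$:

- every atom of $\Sigma_0$ is a permutation of some $D_j$ that maps each $D_i$, $i<j$, onto itself;
- $\Sigma_1$ consists of at most one atom or of two involutions, and each of its members is defined on every $D_i$ and maps it onto itself.

The *closure* $G$ of $\Sigma$ is the least set of bijections that contains $\Sigma$ and $\mathrm{id}_V$ and is closed under inverses, restrictions and compositions. A signed team that satisfies $\Sigma$ satisfies all of $G$. By the axiomatisation in [12], two sets of atoms over $V$ are equivalent exactly when they have the same closure. Hence tameness is decidable.

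## 3 Tame sets and exact matching

In this section, we prove the upper bound and show that it is attained. The problem $\mathrm{EM}$ asks, given a graph with red and blue edges and a number $k$, whether some perfect matching has exactly $k$ red edges. The first lemma is standard. It uses Tutte's reduction [16] (see also [7]).

**Lemma 5.** *Consider systems of linear equations in $0/1$ unknowns in which each unknown has at most two nonzero coefficients, each equal to $\pm1$. Solvability of such systems is in P. If one further equation with arbitrary unary integer coefficients is added, solvability reduces to a disjunction of polynomially many instances of $\mathrm{EM}$.*

*Proof.* Writing $-z=(1-z)-1$ brings each equation into the form "exactly $b$ of these literals are true". Reject if some $b$ is out of range. Add a dummy equation of this form so that every unknown has exactly two occurrences, and try all values of its $b$.

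Take a vertex for each occurrence of a literal. For each equation, take $b$ hub vertices adjacent to all its occurrences. Join the two occurrences of an unknown by an edge if they have the same sign, and by a path of length two otherwise. Read an occurrence as true if it is matched to a hub. The perfect matchings then yield exactly the solutions, and the first claim follows from [6].

The further equation prescribes the weight of the matching, for polynomially bounded integer weights on the hub edges. Add a constant to all edge weights to make them positive. Then replace each edge of weight $w$ by a path of length $2w-1$ whose odd-numbered edges are red. ∎

**Theorem 6.** *If $\Sigma$ is tame, then $\mathrm{MC}(\Sigma)$ is polynomial-time Turing reducible to $\mathrm{EM}$ and belongs to RP. If one can take $r=0$ in Definition 4, it belongs to P.*

*Proof.* We may assume $\Sigma=\Sigma_0\cup\Sigma_1$. We use Proposition 3 and dynamic programming of the kind familiar from tree-fold integer programs [2]. Let $m=\sum_s\beta(s)$ and $D_0=\emptyset$.

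Two assignments in $A^V$ are in the same *$j$-block* if they have the same sequence of value *sets* $s(D_1),\dots,s(D_j)$. By Definition 4, an equation $Y[p]=Y[gp]$ with $g\in\Sigma_1$ involves only one $r$-block. An equation with $g\in\Sigma_0$ and $\operatorname{dom}g=D_j$ involves only one $j$-block. We assign each equation to that block, at that level.

The *profile* of $Y$ on a $j$-block lists the numbers $Y[p]$, where $p$ ranges over the restrictions of members of the block to $D_j$. It has at most $n^n$ entries, each between $0$ and $m$, so there are polynomially many profiles. A profile is *feasible* if it is attained within the bounds while satisfying the equations assigned to the block and to its sub-blocks.

Consider an $r$-block. Write each $Y(s)$ as $\alpha(s)$ plus a sum of $\beta(s)-\alpha(s)$ unknowns in $\{0,1\}$. For a single atom, each unknown occurs in at most two equations. For an involution $g$, keep one equation for each pair $\{p,gp\}$ with $p\ne gp$; then each unknown occurs in at most one. So the equations of $\Sigma_1$ have the form required by Lemma 5. This settles the case $r=0$.

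A profile can be prescribed by one further equation, by reading its entries as digits in base $m+1$. The equations of atoms with domain $D_r$ can be checked on the profile itself. Thus an oracle for $\mathrm{EM}$ gives all feasible profiles of the $r$-blocks.

For $j<r$, the profile on a $j$-block is the sum of the marginals of the profiles on its $(j+1)$-blocks. Add these blocks one at a time, keeping the set of attainable sums. Then discard the sums that violate an atom with domain $D_j$. Accept if the $0$-block has a feasible profile.

False negative answers of the oracle can only remove profiles. Replacing the oracle by the algorithm of [14], with amplified success probability, therefore gives an RP algorithm. ∎

**Theorem 7.** *Let $\vec x=x_1x_2$. The set*

$$\Sigma_{\mathrm{EM}}=\{x_1x_2\approx x_2x_1,\quad \vec xy_1y_2\approx\vec xy_2y_1,\quad \vec xz_1z_2\approx\vec xz_2z_1\}$$

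*is proper and tame, and $\mathrm{EM}$ reduces to $\mathrm{MC}(\Sigma_{\mathrm{EM}})$ in polynomial time.*

*Proof.* The set is proper, and $D_1=\{x_1,x_2\}$ witnesses tameness. Take a graph with $m$ vertices and a target $k\le m$. The values are $0$, $1$, the vertices, the edges, and a copy $\hat e$ of each edge $e$, all distinct. Write $a^+=(a,0)$ and $a^-=(0,a)$. We list the rows with $\vec x=(0,1)$ by their values on $(y_1y_2,\,z_1z_2)$:

- for each vertex $i$, the mandatory row $(i^-,(0,0))$;
- for each blue edge $e=\{i,j\}$, the optional rows $(i^+,e^+)$ and $(j^+,e^-)$;
- for each red edge $e=\{i,j\}$, the optional rows $(i^+,e^+)$, $(e^+,e^-)$, $(e^-,\hat e^+)$ and $(j^+,\hat e^-)$.

Add $2m+2k$ mandatory rows with $\vec x=(1,0)$ and all other values $0$.

The last two atoms say that the rows of each edge are kept together or deleted together, and that the kept edges form a perfect matching. If this matching has $k'$ red edges, then $2m+2k'$ rows with $\vec x=(0,1)$ are kept. So the first atom says that $k'=k$. ∎

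## 4 NP-hardness for proper sets that are not tame

In this section, we prove the lower bound. We first isolate a finite object whose existence implies hardness, and then construct it from the closure $G$.

### 4.1 Gadgets

The *translates* of a partial assignment $p$ are the $gp$ with $g\in G$ and $\operatorname{dom}g=\operatorname{dom}p$. They have the same values as $p$. A signed team $Y$ is *balanced at* $p$ if $Y[q]$ is the same for all translates $q$ of $p$. This holds trivially if no row of $Y$ extends a translate of $p$.

For a set $P$ of partial assignments, $\langle P\rangle$ denotes the set of all extensions, proper or not, of translates of members of $P$. It is closed under extension and translation.

**Lemma 8.** *The following problem reduces to $\mathrm{MC}(\Sigma)$ in polynomial time. Given $A$, bounds $\alpha\le\beta\colon A^V\to\mathbb Z$ in unary, and a set $P$, is there a signed team $Y$ with $\alpha\le Y\le\beta$ that is balanced on $\langle P\rangle$?*

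*Proof.* Add a new value $*$. Every assignment into $A\cup\{*\}$ has the form $p^*$, where $p$ is a unique partial assignment into $A$ and the remaining variables get the value $*$. Put

$$B=(1+2^n)^{n+1}\sum_s\big(|\alpha(s)|+|\beta(s)|\big).$$

Require of a signed team $Y'$ over $A\cup\{*\}$ that

- $\alpha(p)\le Y'(p^*)\le\beta(p)$ if $p\in\langle P\rangle$ is total;
- $Y'(p^*)=0$ if $p\in\langle P\rangle$ is not total;
- $|Y'(p^*)|\le B$ if $p\notin\langle P\rangle$.

Suppose that such a $Y'$ satisfies $\Sigma$. Let $Y$ agree with $Y'$ on the total members of $\langle P\rangle$, and with $\alpha$ elsewhere. Since $\langle P\rangle$ is closed under extension, $Y[p]=Y'[p]$ for $p\in\langle P\rangle$. So $Y$ is a solution.

Conversely, let $Y$ be a solution. For $p\in\langle P\rangle$, put $Y'(p^*)=Y(p)$ if $p$ is total and $Y'(p^*)=0$ otherwise. Treat the $p\notin\langle P\rangle$ in order of decreasing domain size, choosing $Y'(p^*)$ so that $Y'[p]=0$. Each of the $n+1$ sizes multiplies the sum of absolute weights by at most $1+2^n$, so the bounds hold.

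Now $Y'$ is balanced at all partial assignments into $A$. For $x\notin\operatorname{dom}p$ we have

$$Y'[p\cup\{x\mapsto *\}]=Y'[p]-\sum_{a\in A}Y'[p\cup\{x\mapsto a\}].$$

Induction on the number of stars shows that $Y'$ is balanced everywhere, so it satisfies $\Sigma$.

Finally, a constant function on $(A\cup\{*\})^V$ satisfies every atom. Adding $B$ to all bounds thus gives an equivalent instance of the problem in Proposition 3, of polynomial size. ∎

We say that $Y$ lies *between $0$ and $H$* if every $Y(s)$ lies between $0$ and $H(s)$.

**Definition 9.** A *gadget* consists of a nonzero signed team $H$, a set $P$ of partial assignments called *seeds*, and $k\ge3$ partial assignments called *ports*, such that:

- **(G1)** Every row of $H$ is in $\langle P\rangle$. The signed teams between $0$ and $H$ that are balanced on $\langle P\rangle$ are exactly $0$ and $H$.
- **(G2)** For each port $a$, the team $H$ is balanced at all proper extensions of translates of $a$, but not at $a$.
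- **(G3)** Every seed has a value that occurs in no port. Every port has a value that occurs in no other port.

**Lemma 10.** *If $\Sigma$ has a gadget, then $\mathrm{MC}(\Sigma)$ is NP-hard.*

*Proof.* Let $a_1,\dots,a_k$ be the ports, and let $\nu_i$ be a value of $a_i$ that occurs in no other port. We reduce from $k$-dimensional matching, which is NP-complete for every $k\geq3$ [8]. An instance consists of disjoint sets $B_1,\dots,B_k$ and a set $E\subseteq B_1\times\dots\times B_k$. It asks whether some subset of $E$ covers every element exactly once.

We form copies of $H$ by injective renamings of values. In every copy, the values that occur in no port become new values private to that copy. Port values other than $\nu_1,\dots,\nu_k$ are unchanged.

- For $e\in E$, the copy $H_e$ renames each $\nu_i$ to $e_i$. Its seeds form the set $P_e$.
- For $b\in B_i$, the copy $H_b$ renames $\nu_i$ to $b$, and the other $\nu_j$ to private values.

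By (G1) and (G3) every row has a private value, so distinct copies have no row in common. For $b\in B_i$, let $a_b$ be $a_i$ with $\nu_i$ renamed to $b$.

We apply Lemma 8. The bounds place $Y$ between $0$ and $H_e$ on the rows of $H_e$, fix it to $-H_b$ on the rows of $H_b$, and fix it to $0$ elsewhere. The given partial assignments are all $a_b$ and all members of the sets $P_e$.

Each member of $\langle P_e\rangle$ has a value private to $H_e$. By (G1), balance on all the sets $\langle P_e\rangle$ therefore means that

$$Y=\sum_e t_eH_e-\sum_bH_b\qquad\text{with all }t_e\in\{0,1\}.$$

For $b\in B_i$, only $H_b$ and the $H_e$ with $e_i=b$ contain the value $b$. By (G2), such a $Y$ is balanced at all proper extensions of translates of $a_b$. For a translate $ga_b$ we have

$$Y[ga_b]=\Big(\sum_{e:\,e_i=b}t_e-1\Big)\,H[ga_i].$$

Since $H$ is not balanced at $a_i$, the team $Y$ is balanced at $a_b$ exactly when $b$ is covered once. ∎

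### 4.2 Essential sets

For the rest of Section 4, $\Sigma$ is proper and nonempty. An *image* of $S\subseteq V$ is a set $g(S)$, where $g\in G$ is defined on $S$.

**Definition 11.** A member of $G$ is *derived* if it is a composition of zero or more proper restrictions of members of $G$. In particular, identity maps are derived. A set $S\subseteq V$ is *essential* if some member of $G$ with domain $S$ is not derived. A *facet* is a maximal essential set.

**Lemma 12.**

1. *Images of essential sets are essential. An injective $p$ with essential domain has a translate that is not of the form $gp$ with $g$ derived.*
2. *Every member of $G$ is a composition of zero or more restrictions of members of $G$ with essential domains.*
3. *A member of $G$ whose domain properly contains a facet is an identity. So is a derived map whose domain or range is a facet.*
4. *Let $N$ be a set of partial assignments closed under extension and translation. If $Y$ is balanced at the members of $N$ with essential domain, then it is balanced on $N$.*
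5. *There are at least two facets.*

*Proof.* (1) Derived maps are closed under inverses and compositions. Let $g,h\in G$ have domain $S$. If $g(S)$ is not essential, then $g^{-1}$ and $hg^{-1}$ are derived, and hence so is $h$. For the second claim, $gp$ determines $g$ when $p$ is injective.

(2) Use downward induction on the size of the domain. A map whose domain is not essential is derived, and so is composed of restrictions of maps with larger domains.

(3) A set properly containing a facet lies in no essential set, so the first claim follows from (2). The second follows from the first.

(4) By (2) it suffices to show $Y[p]=Y[hp]$ when $p\in N$ and $\operatorname{dom}h\supseteq\operatorname{dom}p$ is essential. Sum the equations $Y[q]=Y[hq]$ over all extensions $q$ of $p$ to $\operatorname{dom}h$.

(5) By (2), both sides of each atom of $\Sigma$ lie in essential sets, so the facets cover $V$. As $\Sigma$ is proper, the only member of $G$ with domain $V$ is the identity. Hence $V$ is not a facet. ∎

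**Example 13.** For $\{x\approx y,\ y\approx z\}$, the three singletons are facets. For $\{xy\approx yx,\ xy\approx yz\}$ there are two facets, each the domain of four maps. For $\{xyz\approx xyw,\ x\approx y\}$, the facets are $\{x,y,z\}$ and $\{x,y,w\}$, and the other essential sets are $\{x\}$ and $\{y\}$. Lemma 15 below applies to the first two sets, and Lemma 17 to the third.

### 4.3 Cycles

Suppose that $g_1,g_2\in G$ meet the following conditions.

- Their domains and ranges are facets.
- $\operatorname{ran}g_1\ne\operatorname{dom}g_2$ and $\operatorname{ran}g_2\neq\operatorname{dom}g_1$.
- If $g_i$ is not an identity, then all images of $\operatorname{dom}g_i$ are facets.

We construct a signed team $H$, called the *cycle* of $(g_1,g_2)$.

Let $\ell=4\cdot(2n)!$. For $t\in\mathbb Z_{3\ell}$, let $g_t$ be $g_1$ if $t$ is odd and $g_2$ if $t$ is even. On $\mathbb Z_{3\ell}\times V$, draw an arc from $(t-1,x)$ to $(t,g_t(x))$ for each $x\in\operatorname{dom}g_t$. We use the connected components as values, and let $r_t(x)$ be the component of $(t,x)$.

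The arcs induce a partial injection on the $2n$ points of $\mathbb Z_2\times V$. Hence there are two kinds of values. A *transient* value is a path that meets at most $2n$ consecutive indices, once each. A *permanent* value meets every index once, and has the same position in $r_t$ and $r_{t+\ell}$. In particular, each $r_t$ is injective.

Let $c_t=r_{t-1}{\upharpoonright}\operatorname{dom}g_t$, so that $g_tc_t\subseteq r_t$. We use two facts.

- **(C1)** If a set of values includes a transient value, the rows $r_t$ containing the whole set form an interval. Within this interval, $g_t$ carries the positions of these values in $r_{t-1}$ to their positions in $r_t$.
- **(C2)** Among the rows $r_{t'}$, only $r_{t-1}$ and $r_t$ contain all values of $c_t$.

The first holds because intervals of length at most $2n$ in $\mathbb Z_{3\ell}$ intersect in an interval. For the second, note that distinct facets are incomparable. A variable in $\operatorname{dom}g_t\setminus\operatorname{ran}g_{t-1}$ gives a value of $c_t$ whose path starts at $t-1$. A variable in $\operatorname{ran}g_t\setminus\operatorname{dom}g_{t+1}$ gives one whose path ends at $t$. By (C2), the rows $r_t$ are distinct.

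Put $H(r_0)=1$. Put $H(r_t)=-H(r_{t-1})$ if $g_t$ is an identity, and $H(r_t)=H(r_{t-1})$ otherwise. Since $4$ divides $\ell$, these weights are well defined and have period $\ell$.

If $g_t$ is not an identity, we also add a *pendant row* of index $t$ for each translate $q$ of $c_t$ other than $c_t$ and $g_tc_t$. It extends $q$ by distinct new values and has weight $H(r_t)$. This completes the definition of $H$.

**Lemma 14.** *Let $a$ be the restriction of a row of the cycle $H$ to an essential set. If $a$ has a non-permanent value and satisfies (G2), then $\Sigma$ has a gadget. This applies in particular if $\operatorname{dom}a$ is a facet and no other row of $H$ contains all values of $a$.*

*Proof.* Take the $c_t$ as seeds. Every row of $H$ extends a translate of a seed. To verify (G1), let $Y$ vanish outside the rows of $H$.

By (C2), the rows containing all values of $c_t$ are $r_{t-1}$, $r_t$ and the pendant rows of index $t$. Indeed, if a pendant row of index $t'$ contains these values, then so do $r_{t'-1}$ and $r_{t'}$, whence $t'=t$. Each of these rows is injective, so it extends exactly one translate of $c_t$, and the domain of that translate is a facet. By Lemma 12(3), $Y$ is balanced at all proper extensions of translates of $c_t$.

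If $g_t$ is an identity, both $r_{t-1}$ and $r_t$ extend $c_t$, and some other translate lies in no row. So balance at $c_t$ means $Y(r_{t-1})+Y(r_t)=0$. Otherwise, every translate of $c_t$ lies in exactly one row, and balance means that these rows have equal weight. Thus $Y$ is balanced on $\langle P\rangle$ exactly when it is a multiple of $H$. As all weights of $H$ are $\pm1$, (G1) follows.

The shift $t\mapsto t+\ell$ induces a permutation of the values that preserves $H$ and fixes the permanent values. Take $a$ and its two shifts as ports. They all satisfy (G2).

No port contains all values of a seed. Otherwise it would extend a translate of the seed whose domain is a facet. By maximality of facets it would equal that translate, and $H$ would be balanced at it.

Rows that share a non-permanent value have indices at distance less than $2n$, and $\ell>4n$. Hence distinct ports share no non-permanent value, and a seed shares non-permanent values with at most one port. All three ports have the same permanent values. So if every value of a seed occurred in some port, all its values would occur in a single port, which we have excluded. This proves (G3).

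For the last claim, $a$ has a non-permanent value because permanent values occur in every $r_t$. Moreover $H[a]=\pm1$, while the other translates of $a$ lie in no row. Now (G2) follows from parts (1) and (3) of Lemma 12. ∎

### 4.4 Constructing the gadgets

**Lemma 15.** *The set $\Sigma$ has a gadget if there are at least three facets, or if some facet has only facets as images and is the domain of at least three members of $G$.*

*Proof.* Suppose that $U,U',U''$ are distinct facets. Take the cycle of $(\mathrm{id}_U,\mathrm{id}_{U'})$ and let $a=r_0{\upharpoonright}U''$. A variable in $U''\setminus U'$ gives a value of $a$ whose path starts at $0$. A variable in $U''\setminus U$ gives one whose path ends at $0$. So only $r_0$ contains all values of $a$, and Lemma 14 applies.

Now let $U,U'$ be the only facets, and let $U$ satisfy the second condition. Choose $g\in G$ with domain $U$ that is not the identity. Take the cycle of $(g,g)$ if $g(U)=U'$, and the cycle of $(g,\mathrm{id}_{U'})$ if $g(U)=U$. It has a pendant row, extending some translate $q$ of $c_1$. The restriction of this row to the facet other than $\operatorname{dom}q$ has a value that occurs in no other row. Again Lemma 14 applies. ∎

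Assume from now on that Lemma 15 does not apply. Then there are exactly two facets $U,U'$, say with $|U|\ge|U'|$. The images of $U$ are essential sets of maximum size, hence facets. So exactly one non-identity map $g\in G$ has domain $U$. If $g(U)=U$, then $g$ is an involution. We choose $(g_1,g_2)$ according to three cases.

- **(A)** $g(U)=U'$. Then $g^{-1}$ is the only non-identity map with domain $U'$. Take $(g,g)$.
- **(B)** $g(U)=U$, and all images of $U'$ are facets. Then exactly one non-identity map $g'$ has domain $U'$. Since $U'$ is not an image of $U$, the map $g'$ is an involution of $U'$. Take $(g,g')$.
- **(C)** $g(U)=U$, and some image of $U'$ is not a facet. Take $(g,\mathrm{id}_{U'})$.

Let $H$ be the resulting cycle. It has no pendant rows, and in cases (A) and (B) all its weights are $1$. The restrictions of $r_t$ to the two facets are $g_tc_t$ and $c_{t+1}$. So $H$ is balanced at every partial assignment whose domain is a facet.

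Let $Z$ be the set of variables $x$ for which $r_0(x)$ is permanent. In case (A), $Z$ is the union of the cycles of $g$. In the other cases $g_1$ and $g_2$ are their own inverses, and $Z$ consists of the variables at which all alternating compositions of $g_1$ and $g_2$ are defined. In each case $Z\subseteq U\cap U'$, and both $g_1$ and $g_2$ map $Z$ onto itself. Thus $r_t(x)$ is permanent exactly when $x\in Z$.

Let $\mathcal E$ be the family of essential sets that are not facets.

**Lemma 16.** *If some member of $\mathcal E$ is not contained in $Z$, then $\Sigma$ has a gadget. This is always so in case (C).*

*Proof.* In case (C), some image of $U'$ belongs to $\mathcal E$. It is not contained in $Z$, because $|U'|>|Z|$.

Choose $S\in\mathcal E$ of maximum size with $S\not\subseteq Z$. In case (C) we have $|S|\ge|U'|$. The partial assignment $a=r_0{\upharpoonright}S$ has a transient value. By Lemma 14 it suffices to verify (G2).

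By (C1), the rows containing all values of $a$ form an interval around $r_0$. As we move away from $r_0$, the assignment $a$ is carried along by restrictions of the maps $g_t^{\pm1}$. By Lemma 12(3), an image of $S$ under a derived map is not a facet. Inductively, all these restrictions are therefore proper. So only translates of $a$ under derived maps lie in rows, and by Lemma 12(1) some translate $q$ has $H[q]=0$.

All rows of the interval have weight $1$. This needs checking only in case (C), where a change of sign would place an image of $S$ properly inside $U'$, contrary to $|S|\geq|U'|$. Hence $H[a]>0$, and $H$ is not balanced at $a$.

Let $q$ properly extend a translate of $a$, have essential domain, and lie in a row. Its domain is larger than $S$. It is not contained in $Z$, because $q$ has a transient value. By the choice of $S$ it is a facet, so $H$ is balanced at $q$. Lemma 12(4) now gives (G2). ∎

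In the last construction, cycles are used to force a multiplicity of at least three.

**Lemma 17.** *If all members of $\mathcal E$ are contained in $Z$ and $\mathcal E$ is not a chain, then $\Sigma$ has a gadget.*

*Proof.* We are in case (A) or (B). The family $\mathcal E$ is closed under images, since its members are smaller than both facets. Call a member of $\mathcal E$ *wide* if it is incomparable with another member. Let $W$ be a minimal set in $\mathcal E\cup\{Z\}$ that contains all wide members. It contains each of them properly.

A set $D\in\mathcal E$ with $D\supseteq W$ is not wide. It is thus comparable with all its images, and so is its own only image. Also $W$ is its own only image. If $W\in\mathcal E$ we have just seen this. Otherwise $W=Z$ lies in no essential set other than the facets, and the claim follows from Lemma 12(2).

The members of $G$ with domain $W$ therefore form a permutation group $\Gamma$. Call a member of $G$ *upper* if its domain is essential and contains $W$. Every upper map restricts to a member of $\Gamma$. By Lemma 12(2), a signed team satisfying all upper maps satisfies all of $\Gamma$.

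Among the members of $\mathcal E$ properly contained in $W$ there are two distinct maximal ones, $S$ and $T$. Indeed, a unique maximal one would contain all wide members, contrary to the minimality of $W$. The group $\Gamma$ permutes these maximal members, and every essential set is comparable with $W$. Hence:

$(\dagger)$ For $\gamma\in\Gamma$, every essential set properly containing $\gamma(S)$ or $\gamma(T)$ contains $W$.

*The positive part.* Fix an injective assignment $s$ with domain $W$, and a set $Q$ of $|Z\setminus W|$ further values. Let $O$ be the set of injective assignments on $Z$ that extend some $\gamma s$, $\gamma\in\Gamma$, by values from $Q$. A permutation of $Z$ whose restriction to $W$ is in $\Gamma$ permutes $O$.

For $z\in O$, let $H_z$ be a copy of the cycle with private transient values in which $r_0{\upharpoonright}Z=z$. Put $K_0=\sum_{z\in O}H_z$. This team satisfies all maps whose domain is a facet. For each $t$, the restrictions to $Z$ of the copies of $r_t$ run through $O$ once. So the marginal of $K_0$ on $Z$ is uniform on $O$. Each remaining upper map is a permutation of a subset of $Z$, and its extension by the identity permutes $O$. Thus $K_0$ satisfies all upper maps.

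Let $K$ be a minimal nonzero signed team between $0$ and $K_0$ that satisfies all upper maps. It satisfies $g_1$ and $g_2$, and each copy of each $c_t$ has a private value. So $K$ is a sum of some of the $H_z$, and has total weight at least $3\ell$. As $K$ satisfies $\Gamma$, the number $d=K[\gamma s]$ does not depend on $\gamma\in\Gamma$. Hence $d\ge3\ell/|\Gamma|\ge3$.

*The negative part.* Let $s_1,\dots,s_d$ be injective assignments on $W$ that agree with $s$ on $S$ and have private new values on $W\setminus S$. Let $o$ be one more new value. The team $J_i$ has one row of weight $1$ for each $\gamma\in\Gamma$, namely $\gamma s_i$ extended by $o$ on all of $V\setminus W$. Each $J_i$ satisfies all upper maps.

We claim that

$$H'=K-J_1-\dots-J_d$$

is a gadget, with the single seed $a=s{\upharpoonright}S$ and the ports $b_i=s_i{\upharpoonright}T$. Condition (G3) holds because $S$ and $T$ are incomparable.

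For (G1), every row of $H'$ contains each value of $a$ once, and extends $\gamma a$ for some $\gamma\in\Gamma$. The restriction of $\gamma$ to $S$ is derived, so some translate of $a$ lies in no row. Let $\mu$ be the number of members of $\Gamma$ that fix $S$ pointwise. For $Y=tK-\sum_it_iJ_i$ and all $\gamma\in\Gamma$,

$$Y[\gamma a]=\mu\Big(dt-\sum_it_i\Big).$$

Such a $Y$ is therefore balanced at $a$ exactly when $dt=\sum_it_i$. It is balanced at all proper extensions of translates of $a$, by $(\dagger)$ and Lemma 12(4). In particular, $H'$ is balanced on $\langle\{a\}\rangle$.

Conversely, let $Y$ lie between $0$ and $H'$ and be balanced on $\langle\{a\}\rangle$. Every restriction of a row to a superset of $W$ belongs to $\langle\{a\}\rangle$, so $Y$ satisfies all upper maps. These maps preserve the set of values on $W$, and this set distinguishes the rows of $K,J_1,\dots,J_d$. So each of the $d+1$ corresponding parts of $Y$ satisfies all upper maps.

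By the minimality of $K$ and invariance under $\Gamma$, we get $Y=tK-\sum_it_iJ_i$ with $t,t_i\in\{0,1\}$. The equation $dt=\sum_it_i$ leaves only $Y=0$ and $Y=H'$.

For (G2), only the rows of $J_i$ contain all values of $b_i$, and the only translates of $b_i$ they extend are the $\gamma b_i$ with $\gamma\in\Gamma$. Hence $H'[b_i]<0$, while some translate of $b_i$ lies in no row. Balance at proper extensions follows again from $(\dagger)$ and Lemma 12(4). ∎

**Theorem 18.** *If $\Sigma$ is proper and not tame, then $\mathrm{MC}(\Sigma)$ is NP-complete.*

*Proof.* The empty set is tame. By Lemma 10, it suffices to show that a nonempty proper $\Sigma$ without a gadget is tame.

By Lemmas 15–17 we are in case (A) or (B), and $\mathcal E$ is a possibly empty chain $D_1\subsetneq\dots\subsetneq D_r$ of subsets of $Z$. An image of $D_i$ is a member of $\mathcal E$ of the same size, so it equals $D_i$. Thus every member of $G$ that is defined on $D_i$ maps it onto itself.

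Let $\Sigma_0$ consist of the members of $G$ with domain in $\mathcal E$, and let $\Sigma_1=\{g_1,g_2\}$. These sets have the form required by Definition 4. Up to inverses and identities, they include all members of $G$ with essential domain. By Lemma 12(2), $\Sigma$ is equivalent to $\Sigma_0\cup\Sigma_1$. ∎

## 5 Complexity of quantifier-free formulae

Theorems 6, 7 and 18 together give the classification.

**Theorem 19.** *Let $\Sigma$ be proper, and let multiplicities be given in unary. If $\Sigma$ is tame, then $\mathrm{MC}(\Sigma)$ is polynomial-time Turing reducible to $\mathrm{EM}$ and is in RP. Otherwise it is NP-complete. Moreover, $\mathrm{MC}(\Sigma)$ is in P for every proper tame $\Sigma$ if and only if $\mathrm{EM}$ is in P.*

For small arities, neither properness nor randomness is needed.

**Corollary 20.** *Let all atoms of $\Sigma$ have arity at most two. If $\Sigma$ is equivalent to at most one atom, or to two atoms of the form $xy\approx yx$, then $\mathrm{MC}(\Sigma)$ is in P. Otherwise it is NP-complete.*

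*Proof.* The first claim is the case $r=0$ of Theorem 6. If $\Sigma$ is not proper, then $V=\{x,y\}$ and $\Sigma$ contains $xy\approx yx$, which implies every atom over $V$.

Let $\Sigma$ be proper, nonempty and without a gadget. Its facets have at most two elements, so $|Z|\le1$. The chain in the proof of Theorem 18 is then empty, since each of its members carries a non-identity permutation. So $\Sigma$ is equivalent to $\{g_1,g_2\}$, which has the stated form. ∎

Finally, if both disjuncts may be atoms, one connective and three variables suffice for hardness.

**Proposition 21.** *Under multiteam semantics, model checking for $x\approx y\lor y\approx z$ is NP-complete. It is in P for every quantifier-free $\mathrm{FO}(\approx)$ formula with only one occurrence of a marginal identity atom.*

*Proof.* Take an instance $E\subseteq B_1\times B_2\times B_3$ of 3-dimensional matching in which the $B_i$ are disjoint and of equal size, and every element $b$ lies in $\deg(b)\ge1$ triples. Fix a bijection $f\colon B_1\to B_2$ and new values $*$ and $o$. The rows, listed as values of $(x,y,z)$, are:

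- the triples in $E$;
- $(f(a),a,*)$ for each $a\in B_1$;
- $(*,o,b)$ with multiplicity $\deg(b)-1$, for each $b\in B_2$;
- $(*,c,o)$ with multiplicity $\deg(c)-1$, for each $c\in B_3$.

Since $*$ is never a value of $y$, the rows with $z=*$ must go to the left disjunct and those with $x=*$ to the right. Let $E'$ be the set of triples sent to the left. The left disjunct holds exactly when $E'$ covers each element of $B_1\cup B_2$ once. On the right, $o$ occurs $|E|-|B_1|$ times as a value of each of $y$ and $z$. So the right disjunct holds exactly when $E'$ covers each element of $B_2\cup B_3$ once.

For the second claim, first-order subformulae are evaluated row by row. By induction, the formula is equivalent to $\delta\lor(\delta'\land\vec x\approx\vec y)$ with $\delta,\delta'$ first-order. Reject if some row satisfies neither $\delta$ nor $\delta'$. Otherwise the rows violating $\delta$ give a lower bound $\alpha$, the rows satisfying $\delta'$ give an upper bound $\beta$, and Theorem 6 applies with $r=0$. ∎

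## 6 Conclusion

We have shown that the hardness found by Durand et al. [4] holds for the guarded conjunction of every proper set that is not tame. The tame sets lead to matching problems, the hardest of which is equivalent to exact matching.

Two questions remain. First, our upper bound assumes unary multiplicities, and we have not treated binary ones. Second, we have not classified the sets of arity at least three that contain a permutation of all their variables. Theorem 6 still applies to them, but further tractable cases appear. For instance, $\{x_1x_2y\approx x_1x_2z,\ x_1x_2yz\approx x_2x_1yz\}$ reduces to its first atom, by intersecting the bounds of rows that differ by exchanging $x_1$ and $x_2$.
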